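# Spatio-Temporal Gradient Tracking Revisited: A Short Unified Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking with local updates saves communication, but its analysis must control client drift, consensus error and tracking error, which feed into one another. We give a short, self-contained proof of the convergence theorems of Huang et al. (2025) for spatio-temporal gradient tracking (ST-GT) over random graphs. Every nonlinear error in a communication round is bounded by one number, the root-mean-square radius of the round, and this radius is bounded by one triangle inequality. A single descent inequality then gives both the strongly convex and the nonconvex theorem. We keep the original Lyapunov function, assume no bound on data heterogeneity, and recover the same communication complexities, including the linear speed-up in the number of local updates.

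**Keywords:** Distributed optimization, gradient tracking, local updates, Lyapunov analysis.

## 1. Introduction

In data-parallel learning, $n$ nodes fit one model to data that they do not share. The task is

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)],\tag{1}
$$

where only node $i$ can sample from $\mathcal D_i$. Because messages are expensive, each node takes $\tau$ gradient steps between exchanges. Because the distributions differ, these steps need a correction.

The ST-GT method of Huang et al. (2025) builds the correction from gradients averaged over a whole round. Their main theorem shows that, for strongly convex objectives, the noise variance $\sigma^2$ enters the communication complexity only through $\sigma^2/\tau$. A second theorem does the same for nonconvex objectives. The two proofs rest on seven lemmas and on a system of coupled recursions that is solved separately in each case. This paper derives both theorems from two short lemmas.

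### 1.1 Related Work

**Local updates.** Karimireddy et al. (2020) analyzed Scaffold through a recursion for the client drift and a perturbed strong convexity inequality. We reuse the latter, with proof. Liu et al. (2024) introduced K-GT and analyzed it for nonconvex objectives on a fixed symmetric network. Written in their correction variable, ST-GT is K-GT with unit communication stepsize and zero initial correction. Alghunaim (2023) analyzed Local Exact-Diffusion on a fixed symmetric network, with error bounds shared by the convex and nonconvex cases. Bounding the drift in terms of itself is also a known device. It appears for sums of squared errors in Wang et al. (2020) and Li and Lyu (2023).

**Gradient tracking.** For $\tau=1$, Pu and Nedić (2021) used three coupled error recursions. Koloskova et al. (2021) and Alghunaim and Yuan (2022) treated the consensus and tracking errors as one vector. The closest arguments to ours are those of Alghunaim (2026) and Alghunaim et al. (2026), who scale the tracking error by the ratio of stepsize to spectral gap so that this vector contracts. We use the same scaling. Those two papers concern convex objectives, deterministic networks and one gradient step per communication. To our knowledge, the only earlier proof of the theorems below is that of Huang et al. (2025).

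### 1.2 Contributions

- We prove the strongly convex theorem of Huang et al. (2025), with their Lyapunov function and its coefficients unchanged (Theorem 1). One radius controls the client drift, the gradient bias and the motion of the tracking target. As a result, the proof needs no recursion over local steps and no coupled consensus and tracking recursions.
- We show that their nonconvex theorem is the same inequality, with $\|x-x^*\|^2$ replaced by $2f(x)/L$ (Theorem 2). It needs no further analysis of the algorithm.

**Table 1.** Ingredients of the two proofs.

| Ingredient | Huang et al. (2025) | This work |
|---|---|---|
| Local steps | recursion unrolled over $\tau$ steps | one triangle inequality |
| Network errors | two coupled recursions | one contraction |
| Strongly convex case | optimality-gap lemma and three coupled sign conditions | Lemma 2 for the squared distance |
| Nonconvex case | descent lemma and two decoupling lemmas | Lemma 2 for $2f/L$ |

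**Paper organization.** Section 2 recalls the setting and the algorithm. Section 3 rewrites one round as a perturbed gradient step. Section 4 states the theorems, Section 5 concludes, and Appendix A gives the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbf J=\mathbf 1\mathbf 1^\top/n$. In matrix expressions, a vector $x\in\mathbb R^p$ is identified with $\mathbf 1x^\top$. If $X$ has rows $x_1,\dots,x_n$, then $\bar x$ is their mean, $\hat X=(\mathbf I-\mathbf J)X$, and $\nabla F(X)$ has rows $\nabla f_i(x_i)$. Random matrices are measured in the Hilbert norm

$$
|P|:=\Big(\tfrac1n\,\mathbb E\|P\|^2\Big)^{1/2}.
$$

In particular, $|x|^2=\mathbb E\|x\|^2$ for a random vector $x\in\mathbb R^p$.

## 2. Problem Formulation and ST-GT Algorithm

### 2.1 Distributed Stochastic Optimization

At iteration $k$, node $i$ holds a model $x_{i,k}$ and a tracker $y_{i,k}$, and evaluates $\nabla f_i(x_{i,k};\xi_{i,k})$. These vectors are the rows of $X_k$, $Y_k$ and $G_k$. At the end of round $r$, the nodes communicate through a possibly random matrix $W_r$.

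**Assumption 1 (Connectivity in expectation).** There is $\rho<1$ such that, for every $r$, we have $W_r\mathbf 1=\mathbf 1$, $\mathbf 1^\top W_r=\mathbf 1^\top$ and $\mathbb E\|W_r-\mathbf J\|_2^2\le\rho$.

We make explicit the independence conventions that the original analysis leaves implicit. The samples are independent of one another and of the weight matrices. The expectation in Assumption 1 is conditional on $W_0,\dots,W_{r-1}$, which changes nothing when the matrices are independent. Without such a convention, one coin flip could make all $W_r$ equal to $\mathbf I$ or all equal to $\mathbf J$.

Since $W_r-\mathbf I=(W_r-\mathbf J)-(\mathbf I-\mathbf J)$, every $P$ determined by the samples and by $W_0,\dots,W_{r-1}$ satisfies

$$
|(W_r-\mathbf J)P|\le\sqrt\rho\,|P|,\qquad |(W_r-\mathbf I)P|\le2|P|.\tag{2}
$$

### 2.2 The ST-GT Algorithm

Fix a stepsize $\gamma>0$ and an integer $\tau\ge1$, and put

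$$
\eta:=\gamma\tau,\qquad \delta:=1-\rho .
$$

ST-GT starts from a given $X_0$ and from $Y_0=G_0$. For $r\tau\le k\le r\tau+\tau-2$, it performs the local updates

$$
X_{k+1}=X_k-\gamma Y_k,\qquad Y_{k+1}=Y_k+G_{k+1}-G_k.\tag{3}
$$

With $Z_{r\tau}=\frac1\tau\sum_{t=0}^{\tau-1}Y_{r\tau+t}$, the round ends with

$$
\begin{aligned}
X_{(r+1)\tau}&=W_r(X_{r\tau}-\eta Z_{r\tau}),\\
Y_{(r+1)\tau}&=W_rZ_{r\tau}+G_{(r+1)\tau}-\frac1\tau\sum_{t=0}^{\tau-1}G_{r\tau+t}.
\end{aligned}\tag{4}
$$

Following Huang et al. (2025), we define the tracking error by

$$
\Upsilon_k:=Y_k-G_k+H(\bar x_k),\qquad H(x):=(\mathbf I-\mathbf J)\nabla F(x)=\nabla F(x)-\nabla f(x).
$$

## 3. Connection to Perturbed Gradient Descent

Fix a round $r$. A symbol without an iteration index refers to iteration $r\tau$, and a superscript $+$ refers to iteration $(r+1)\tau$. Write $W=W_r$, $A=W-\mathbf J$ and $g=\nabla f(\bar x)$. For $0\le t<\tau$, the bias and the noise of step $t$ are

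$$
B_t:=\nabla F(X_{r\tau+t})-\nabla F(\bar x),\qquad N_t:=G_{r\tau+t}-\nabla F(X_{r\tau+t}).
$$

Let $B$ and $N$ be their averages over $t$. The next identities say that, up to bias and noise, the mean takes a gradient step while the network errors follow a linear map.

**Proposition 1.** *Let $\kappa>0$ and $S:=\begin{bmatrix}\hat X\\ \kappa\Upsilon\end{bmatrix}$. Under Assumption 1,*

$$
Y_{r\tau+t}=\Upsilon+g+B_t+N_t\qquad(0\le t<\tau),\tag{5}
$$

$$
\bar x^+=\bar x-\eta(g+\mathbf JB+\mathbf JN),\tag{6}
$$

$$
S^+=\underbrace{\begin{bmatrix}A(\hat X-\eta\Upsilon)\\ \kappa A\Upsilon\end{bmatrix}}_{=:M}
+\underbrace{\begin{bmatrix}-\eta AN\\ \kappa(W-\mathbf I)N\end{bmatrix}}_{=:Q}
+\underbrace{\begin{bmatrix}-\eta AB\\ \kappa\big((W-\mathbf I)B+H(\bar x^+)-H(\bar x)\big)\end{bmatrix}}_{=:D}.\tag{7}
$$

*Moreover, $\Upsilon$ does not depend on the samples drawn from iteration $r\tau$ onward.*

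*Proof.* By (3), the correction $C=Y_k-G_k$ is constant during the round. Substituting $C=\Upsilon+g-\nabla F(\bar x)$ gives (5), and hence $Z=\Upsilon+g+B+N$.

By (4), $C^+=C+(W-\mathbf I)Z$, and $C=0$ in round $0$. By induction, $C$ depends only on earlier rounds and satisfies $\mathbf JC=0$. This proves the last claim and shows that $\mathbf J\Upsilon=0$. Now insert the expression for $Z$ into

$$
\bar x^+=\bar x-\eta\mathbf JZ,\qquad \hat X^+=A(X-\eta Z),\qquad \Upsilon^+=\Upsilon+(W-\mathbf I)Z+H(\bar x^+)-H(\bar x),
$$

and use $A\mathbf 1=(W-\mathbf I)\mathbf 1=0$ and $W\Upsilon=A\Upsilon$. $\square$

## 4. Convergence Results

### 4.1 Assumptions

**Assumption 2 (Convexity).** Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4 (Bounded variance).** For all $i$ and $x$, we have $\mathbb E\nabla f_i(x;\xi_i)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

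Both theorems use the constant $K:=8\cdot3556$ and the stepsize condition

$$
\gamma\le\frac{(1-\rho)^2}{128\,\tau L}.\tag{8}
$$

### 4.2 Strongly Convex Case

Let $x^*$ be the minimizer of $f$. The Lyapunov function of Huang et al. (2025) is

$$
V_k=\|\bar x_k-x^*\|^2+c_x\|\hat X_k\|^2+c_y\|\Upsilon_k\|^2,\qquad c_x=\frac{80\,\eta L}{n\delta},\quad c_y=\frac{3556\,\eta^3L}{n\delta^3}.\tag{9}
$$

**Theorem 1 (Strongly convex case).** *Under Assumptions 1–4 and (8), for every $r\ge0$,*

$$
\mathbb EV_{(r+1)\tau}\le\Big(1-\frac{\mu\gamma\tau}2\Big)\mathbb EV_{r\tau}+\frac{3\gamma^2\tau\sigma^2}n+\frac{K\gamma^3\tau^2L\sigma^2}{(1-\rho)^3}.\tag{10}
$$

*For every $\epsilon>0$, a suitable stepsize gives $\mathbb EV_{R\tau}\le\epsilon$ with*

$$
R=\tilde{\mathcal O}\left(\frac L{(1-\rho)^2\mu}+\frac{\sigma^2}{\mu^2n\tau\epsilon}+\sqrt{\frac{L\sigma^2}{\mu^3(1-\rho)^3\tau\epsilon}}\right),\tag{11}
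$$

*where $\tilde{\mathcal O}$ hides an absolute constant and one logarithm.*

*Proof.* See Appendix A.2. $\square$

**Remark 1.** The original theorem has the factor $1-\min\{\mu\gamma/2,(1-\rho)/8\}$, which is at least the factor in (10). It is printed with $\mathbb E\|V\|^2$ in place of $\mathbb EV$. We read this as a misprint: the original lemmas bound $\mathbb EV$, whereas $\mathbb EV^2$ involves fourth moments that may be infinite under Assumption 4.

### 4.3 Nonconvex Case

**Theorem 2 (Nonconvex case).** *Under Assumptions 1, 3, 4 and (8), for every $R\ge1$,*

$$
\begin{aligned}
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar x_{r\tau})\|^2\le{}&\frac{4\,\mathbb E[f(\bar x_0)-f(\bar x_{R\tau})]}{\gamma\tau R}+\frac{\|\Upsilon_0\|^2}{nR}+\frac{160L^2\|\hat X_0\|^2}{(1-\rho)nR}\\
&+\frac{6\gamma L\sigma^2}n+\frac{2K\gamma^2\tau L^2\sigma^2}{(1-\rho)^3}.
\end{aligned}\tag{12}
$$

*If the nodes start at a common point and $\Delta:=f(\bar x_0)-\inf f$ is finite, a suitable stepsize makes the left side at most $\epsilon$ with*

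$$
R=\mathcal O\left(\frac{L\Delta}{(1-\rho)^2\epsilon}+\frac{L\Delta\sigma^2}{n\tau\epsilon^2}+\frac{L\Delta\sigma}{\sqrt{\tau(1-\rho)^3\epsilon^3}}+\frac{\|\Upsilon_0\|^2}{n\epsilon}\right).\tag{13}
$$

*Proof.* See Appendix A.3. $\square$

**Remark 2.** Bound (13) is the original one with the factor $\Delta$ displayed. Condition (8) also covers the original stepsizes, which satisfy $\eta L\le\delta/178$ and $\sqrt\rho\,\eta L\le\delta^2/625$. Indeed, for those stepsizes,

$$
\eta L\le(\delta+\sqrt\rho)\,\eta L\le\Big(\frac1{178}+\frac1{625}\Big)\delta^2<\frac{\delta^2}{128}.
$$

Inequality (12) makes two necessary corrections to the printed statement.

- Its left side contains $\nabla f$, as the original proof does, rather than $\frac1n\|\nabla F\|^2$. The latter is never below $1$ when $f_{1,2}(x)=(x\pm1)^2/2$.
- It includes a term in $\hat X_0$, which vanishes for a common start. Without it, the bound fails for $f_1=x^2/2$, $f_2=x^2$, $X_0=(1,-1)^\top$, $\sigma=0$, $\tau=1$ and $R=2$.

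## 5. Conclusion

We have derived both convergence theorems for ST-GT from one descent inequality. The local steps enter the argument only through the radius of a round and the variance $\sigma^2/\tau$ of the averaged noise. The connectivity of the network enters only through (2), and convexity is used only to verify one deterministic inequality.

## References

- Alghunaim, S.A. (2023). Local Exact-Diffusion for decentralized optimization and learning. arXiv:2302.00620.
- Alghunaim, S.A. (2026). Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271.
- Alghunaim, S.A., Cai, H., and Sayed, A.H. (2026). On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.
- Alghunaim, S.A. and Yuan, K. (2022). A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Transactions on Signal Processing*. arXiv:2110.09993.
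- Huang, Y., Xu, J., Chen, J., and Johansson, K.H. (2025). Beyond Scaffold: A unified spatio-temporal gradient tracking method. arXiv:2512.01732.
- Karimireddy, S.P., Kale, S., Mohri, M., Reddi, S.J., Stich, S.U., and Suresh, A.T. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*. arXiv:1910.06378.
- Koloskova, A., Lin, T., and Stich, S.U. (2021). An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*. arXiv:2202.03836.
- Li, Y. and Lyu, X. (2023). Convergence analysis of sequential federated learning on heterogeneous data. *NeurIPS*. arXiv:2311.03154.
- Liu, Y., Lin, T., Koloskova, A., and Stich, S.U. (2024). Decentralized gradient tracking with local steps. *Optimization Methods and Software*. arXiv:2301.01313.
- Polyak, B.T. and Tsypkin, Ya.Z. (1973). Pseudogradient adaptation and training algorithms. *Automation and Remote Control*, 34.
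- Pu, S. and Nedić, A. (2021). Distributed stochastic gradient tracking methods. *Mathematical Programming*, 187.
- Wang, J., Liu, Q., Liang, H., Joshi, G., and Poor, H.V. (2020). Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*.

## Appendix A. Proof of the Main Results

Assumptions 1, 3, 4 and condition (8) hold throughout, and we use the notation of Section 3. All iterates have finite second moments, by induction on $k$.

### A.1 Supporting Lemmas

Choose $\kappa^2=c_y/c_x=44.45\,\eta^2/\delta^2$. Since $\eta L\le\delta^2/128$,

$$
\eta\le\frac{\delta\kappa}6,\qquad \eta|\Upsilon|\le\frac\delta6|S|,\qquad \kappa^2L^2\le\frac{\delta^2}{360}.\tag{A.1}
$$

Given the weight matrices and all earlier samples, the rows of $N_t$ are independent and centered, with variance at most $\sigma^2$. Noise terms from different steps or nodes are therefore orthogonal. With $s:=\sigma/\sqrt\tau$, this gives

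$$
\Big|\frac1\tau\sum_{j<t}N_j\Big|\le s\quad(0\le t\le\tau),\qquad |\mathbf JN|^2\le\frac{s^2}n.\tag{A.2}
$$

Let $\mathcal F$ be generated by the weight matrices and by the samples drawn before iteration $r\tau$. Then $X$, $\Upsilon$ and $W$ are $\mathcal F$-measurable, and $\mathbb E[N\mid\mathcal F]=0$.

Define the **radius** of the round by

$$
d:=\max_{0\le t\le\tau}\Big|X-\gamma\sum_{j<t}Y_{r\tau+j}-\bar x\Big|.
$$

For $t<\tau$, the matrix inside the norm is $X_{r\tau+t}-\bar x$. For $t=\tau$, the mean of its rows is $\bar x^+-\bar x$. As $\nabla F$ is $L$-Lipschitz and $\mathbf J$, $\mathbf I-\mathbf J$ are orthogonal projections, we obtain, for $t<\tau$,

$$
|X_{r\tau+t}-\bar x|\le d,\qquad |B_t|\le Ld,\qquad |B|\le Ld,\qquad |H(\bar x^+)-H(\bar x)|\le Ld.\tag{A.3}
$$

The first lemma shows that the network error contracts with a multiple of $d^2$ to spare.

**Lemma 1 (Network error).** *In every round,*

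$$
|S^+|^2+\frac\delta{24}d^2\le\Big(1-\frac\delta{12}\Big)|S|^2+\delta\eta^2|g|^2+8\kappa^2s^2.\tag{A.4}
$$

*Proof.* Insert (5) into the definition of $d$. The triangle inequality, (A.2) and (A.3) give

$$
d\le|\hat X|+\eta\big(|\Upsilon|+|g|+Ld+s\big).
$$

Hence $(1-\eta L)d\le\frac76|S|+\eta|g|+\eta s$, by (A.1). Since $\frac12\big(\frac76\big)^2+\frac18+\frac18=\frac{67}{72}\le(1-\eta L)^2$, the Cauchy–Schwarz inequality yields

$$
d^2\le2|S|^2+8\eta^2|g|^2+8\eta^2s^2.\tag{A.5}
$$

By (2) and (A.1)–(A.3), the three terms of (7) satisfy

$$
\begin{aligned}
|M|&\le\sqrt\rho\,\big(|S|+\eta|\Upsilon|\big)\le\Big(1-\frac\delta2\Big)\Big(1+\frac\delta6\Big)|S|\le\Big(1-\frac\delta3\Big)|S|,\\
|Q|^2&\le(\eta^2+4\kappa^2)s^2\le5\kappa^2s^2,\\
|D|^2&\le(\eta^2+9\kappa^2)L^2d^2\le10\kappa^2L^2d^2\le\frac{\delta^2}{36}d^2.
\end{aligned}
$$

The terms $M$ and $Q$ are orthogonal, because $M$ is $\mathcal F$-measurable and $\mathbb E[Q\mid\mathcal F]=0$. The term $D$ may be correlated with both, so we separate it by convexity of the squared norm:

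$$
|S^+|^2\le\frac{|M|^2+|Q|^2}{1-\delta/3}+\frac{|D|^2}{\delta/3}\le\Big(1-\frac\delta3\Big)|S|^2+\frac{15}2\kappa^2s^2+\frac\delta{12}d^2.
$$

Add $\frac\delta{24}d^2$ to both sides, bound the resulting $\frac\delta8d^2$ on the right by (A.5), and use $\delta\eta^2\le\kappa^2/2$. $\square$

The spare term absorbs the bias in the step (6). We state this for a general potential $\Psi$. Condition (A.6) below is a perturbed form of the pseudogradient condition of Polyak and Tsypkin (1973).

**Lemma 2 (Descent).** *Let $\Psi:\mathbb R^p\to\mathbb R$ have a $2$-Lipschitz gradient, and let $0\le\theta\le L$. Suppose that, for all $x,x_1,\dots,x_n$,*

$$
\Big\langle\nabla\Psi(x),\frac1n\sum_i\nabla f_i(x_i)\Big\rangle\ge\theta\Psi(x)+\frac1L\|\nabla f(x)\|^2-\frac{2L}n\sum_i\|x_i-x\|^2.\tag{A.6}
$$

*Then $U_r:=\mathbb E\big[\Psi(\bar x_{r\tau})+c_x\|\hat X_{r\tau}\|^2+c_y\|\Upsilon_{r\tau}\|^2\big]$ satisfies*

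$$
U_{r+1}\le(1-\theta\eta)U_r-\frac\eta{2L}\mathbb E\|\nabla f(\bar x_{r\tau})\|^2+\frac{3\eta^2s^2}n+\frac{K\eta^3Ls^2}{\delta^3}.\tag{A.7}
$$

*Proof.* Apply the smoothness of $\Psi$ to the step (6). The noise drops out of the linear term, since $\mathbb E[N\mid\mathcal F]=0$. Bounding the quadratic term by (A.2) and (A.3), we get

$$
\mathbb E\Psi(\bar x^+)\le\mathbb E\Psi(\bar x)-\eta\,\mathbb E\langle\nabla\Psi(\bar x),g+\mathbf JB\rangle+3\eta^2\Big(|g|^2+L^2d^2+\frac{s^2}n\Big).
$$

The vector $g+\mathbf JB$ is the average over $t$ of $\frac1n\sum_i\nabla f_i(x_{i,r\tau+t})$. Thus (A.6), (A.3) and $3\eta L\le1$ give

$$
\mathbb E\Psi(\bar x^+)\le(1-\theta\eta)\mathbb E\Psi(\bar x)-\Big(\frac\eta L-3\eta^2\Big)|g|^2+3\eta Ld^2+\frac{3\eta^2s^2}n.
$$

Now add $80\eta L/\delta$ times (A.4), noting that $U_r=\mathbb E\Psi(\bar x)+\frac{80\eta L}\delta|S|^2$. The radius disappears because $80/24\ge3$. Inequality (A.7) follows, since $\theta\eta\le\delta/12$ and $3\eta^2+80\eta^3L\le\eta/(2L)$ by (8). $\square$

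### A.2 Proof of Theorem 1

Take $\Psi(x)=\|x-x^*\|^2$ and $\theta=\mu/2$, so that $U_r=\mathbb EV_{r\tau}$. We check (A.6) as in Karimireddy et al. (2020). Expanding around $x_i$, bound $f_i(x)$ from above by smoothness and $f_i(x^*)$ from below by strong convexity. Subtracting the two bounds gives

$$
\begin{aligned}
2\langle x-x^*,\nabla f_i(x_i)\rangle&\ge2\big(f_i(x)-f_i(x^*)\big)+\mu\|x_i-x^*\|^2-L\|x_i-x\|^2\\
&\ge2\big(f_i(x)-f_i(x^*)\big)+\frac\mu2\|x-x^*\|^2-2L\|x_i-x\|^2.
\end{aligned}
$$

The second line uses $\|x_i-x^*\|^2\ge\frac12\|x-x^*\|^2-\|x_i-x\|^2$ and $\mu\le L$. Average over $i$ and use the smoothness bound $2(f(x)-f(x^*))\ge\|\nabla f(x)\|^2/L$. This proves (A.6), and Lemma 2 gives (10).

Iterating (10) yields

$$
\mathbb EV_{R\tau}\le e^{-\mu\eta R/2}V_0+\frac{6\eta s^2}{\mu n}+\frac{2K\eta^2Ls^2}{\mu\delta^3}.
$$

Each of the three terms is at most $\epsilon/3$ when

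$$
\eta=\min\left\{\frac{\delta^2}{128L},\ \frac{\mu n\epsilon}{18s^2},\ \sqrt{\frac{\mu\delta^3\epsilon}{6KLs^2}}\right\},\qquad R\ge\frac2{\mu\eta}\ln\frac{3V_0}\epsilon.
$$

If $s=0$, the last two entries of the minimum are omitted. The value $V_0$ is nondecreasing in $\eta$, so it is bounded independently of $\epsilon$. Bounding $1/\eta$ by the sum of the three reciprocals gives (11). $\square$

### A.3 Proof of Theorem 2

Take $\Psi=2f/L$ and $\theta=0$. For $m=\frac1n\sum_i\nabla f_i(x_i)$,

$$
2\langle\nabla f(x),m\rangle\ge\|\nabla f(x)\|^2-\|m-\nabla f(x)\|^2\ge\|\nabla f(x)\|^2-\frac{L^2}n\sum_i\|x_i-x\|^2.
$$

Dividing by $L$ proves (A.6). Sum (A.7) over $0\le r<R$, use $U_R\ge\frac2L\mathbb Ef(\bar x_{R\tau})$, and multiply by $2L/(\eta R)$. This gives (12), because

$$
\frac{2Lc_x}\eta=\frac{160L^2}{n\delta},\qquad \frac{2Lc_y}\eta=\frac{7112\,\eta^2L^2}{n\delta^3}\le\frac1n.
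$$

If $\hat X_0=0$, the right side of (12) is at most $\epsilon$ when

$$
\eta=\min\left\{\frac{\delta^2}{128L},\ \frac{n\epsilon}{18Ls^2},\ \sqrt{\frac{\delta^3\epsilon}{6KL^2s^2}}\right\},\qquad R\ge\frac3\epsilon\Big(\frac{4\Delta}\eta+\frac{\|\Upsilon_0\|^2}n\Big).
$$

Bounding $1/\eta$ as before gives (13). $\square$
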